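# On the almost sure stability of solutions of finite-dimensional variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational relation problems are known to be essential outside a set of first category. We ask whether they are also essential almost surely, and we settle this question for the problems defined by variational inequalities with continuous operators on a convex body in $\mathbb R^n$. In the sense of prevalence, almost every operator has only essential solutions if and only if $n=1$, and almost every operator has at least one essential solution if and only if $n\le 2$. For $n\ge3$ and any bounded random perturbation, we construct a continuous operator whose perturbed problem almost surely has no essential solution. In the opposite direction, for each $\sigma$-compact family of operators there is an arbitrarily small random perturbation which makes each member almost surely essential.

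**MSC:** 49J40; 49J53; 28C10; 55M25

**Keywords:** variational relation problems; variational inequalities; essential solutions; prevalence; essential connected components

## 1 Introduction

A solution of an equilibrium problem is essential if every nearby problem has a nearby solution. Fort [1] proved that all fixed points of a Baire-generic map are essential, and Kinoshita [2] proved that every self-map of a compact convex set in a normed space has an essential component of fixed points. Results of these two kinds were later obtained for Ky Fan points and Nash equilibria (see [3–5]) and for the variational relation problems of Luc [6] (see [7]). Yang [8] combined the two models of Balaj and Lin [9] into a mixed problem and proved that a residual set of mixed problems is essential. Essential components were obtained there for a subclass.

Such theorems are read as saying that unstable problems are exceptional. However, a residual set can have probability zero. For smooth equations, Sard's theorem shows that a random constant shift makes every solution stable. For the merely continuous data of the above works, the corresponding question is whether some random perturbation, chosen independently of the problem, produces stability almost surely. This is the notion of prevalence [10, 11]; see [12] for its role in equilibrium theory. Balka, Darji and Elekes [13] studied the size of the fibers of prevalent continuous maps. To our knowledge, the prevalence of essential stability has not been determined.

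Motivated by these works, we determine it for variational inequalities with continuous operators on a convex body in $\mathbb R^n$. They form a linear family among the problems of [8]. The answer changes twice with the dimension (Theorem 4.2).

| Property | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Every solution is essential | prevalent | not prevalent | not prevalent |
| Some solution is essential | prevalent | prevalent | not prevalent |

Both properties are residual in every dimension. The positive results give stability under perturbation of all the data, as in [8]. The negative results hold even when only the operator is perturbed.

For $n\ge3$ the failure is strong. There is one continuous operator $f$ such that $f+k$ has no essential solution for *any* Hölder continuous $k$ of supremum norm at most one. Moreover, against any given random perturbation, a suitable operator has all its essential sets spread throughout the feasible set, with probability as close to one as we wish. Thus no such randomization can replace essential components by essential solutions.

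Some of our tools have topological precedents. Joining the points of a fiber by arcs in dimension at least three is classical in the construction of monotone maps (see [14]), which corresponds here to constant perturbations. We have to treat arbitrary compact families of perturbations, whose graphs may cross. Affine perturbations are related to Chogoshvili's problem on stable intersections of compacta with affine planes. That problem has a negative answer in general [15] and a positive answer for two-dimensional discs [16]. Our planar theorem is a local, almost everywhere relative of the latter result.

## 2 Variational inequalities as variational relation problems

Let $X\subset\mathbb R^n$, $n\ge1$, be compact and convex with nonempty interior. Let $\mathcal C=C(X,\mathbb R^n)$ with the supremum norm. For $f\in\mathcal C$, consider the following problem:

(**VI**) Find $x\in X$ such that $\langle f(x),u-x\rangle\ge0$ for all $u\in X$.

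Its solution set $\operatorname{Sol}(f)$ is nonempty and compact, and it is upper semicontinuous in $f$. An interior point is a solution exactly when it is a zero of $f$.

We use the space $\mathcal M$ of [8] with its second feasible set reduced to a point. The second relation then has no effect on the solutions, and we omit it. For a compact convex set $Z$, a problem $q=(S,P,R)\in\mathcal M$ satisfies the following conditions:

(i) $S:X\rightrightarrows X$ is continuous with nonempty compact convex values;

(ii) $P:X\rightrightarrows Z$ is continuous with nonempty compact values, and $R\subset X\times Z$ is closed;

(iii) if $x\in\operatorname{co}\{u_1,\dots,u_m\}$, then $(u_i,z)\in R$ for some $i$ and some $z\in P(x)$.

A solution is a point $x\in S(x)$ such that each $u\in S(x)$ satisfies $(u,z)\in R$ for some $z\in P(x)$. With $d_H$ denoting Hausdorff distance, the metric is
$$\rho(q,q')=\sup_x d_H(S(x),S'(x))+\sup_x d_H(P(x),P'(x))+d_H(R,R').$$

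For $r>\|f\|$, take $Z=X\times\{v:|v|\le r\}$ and define $q_f\in\mathcal M$ by
$$S(x)=X,\qquad P(x)=\{(x,f(x))\},\qquad R=\{(u,(y,v)):\langle v,u-y\rangle\ge0\}.$$
Its solution set is $\operatorname{Sol}(f)$, and $\rho(q_f,q_g)=\|f-g\|$.

**Definition 2.1** A nonempty closed set $e\subset\operatorname{Sol}(f)$ is *essential* if, for each $r>\|f\|$ and each open $U\supset e$, every $q\in\mathcal M$ sufficiently close to $q_f$ has a solution in $U$. It is *weakly essential* if, for each open $U\supset e$, every $g\in\mathcal C$ sufficiently close to $f$ has a solution in $U$. A solution $x$ is (weakly) essential if $\{x\}$ is.

**Definition 2.2** ([10, 11]) A set $\mathcal E\subset\mathcal C$ is *prevalent* if there are a Borel set $\mathcal E_0\subset\mathcal E$ and a Borel probability measure $\mu$ on $\mathcal C$ such that
$$\mu\{k:f+k\in\mathcal E_0\}=1\quad\text{for every }f\in\mathcal C.$$
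A set is *shy* if its complement is prevalent.

Since $\mathcal C$ is separable and complete, every Borel probability measure on it is concentrated on a $\sigma$-compact set.

Let $\Pi:\mathbb R^n\to X$ be the nearest point projection, and put
$$u_f(x)=\Pi(x-f(x)),\qquad G_f(w)=f(\Pi w)+w-\Pi w .$$
The solutions are the fixed points of $u_f$. The projection $\Pi$ maps $G_f^{-1}(0)$ homeomorphically onto $\operatorname{Sol}(f)$, with inverse $x\mapsto x-f(x)$.

A *piece* is an open and closed subset of $\operatorname{Sol}(f)$. Its *index* is its fixed point index for $u_f$. We write $\deg(G,W)$ for the Brouwer degree of $G$ on $W$ at $0$. The next lemma collects standard properties; its last assertion is the commutativity of the index, applied to $\Pi$ and $I-f$.

**Lemma 2.1** ([17]) *The index is additive and is invariant under homotopies with no fixed point on the boundary of an isolating neighborhood. The whole solution set has index $1$. If $W$ is bounded and open and $G_f$ has no zero on $\partial W$, then $\Pi(W\cap G_f^{-1}(0))$ is a piece of index $\deg(G_f,W)$.*

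**Definition 2.3** A solution is *index-stable* if each of its neighborhoods contains a piece of nonzero index.

**Lemma 2.2** *Every index-stable solution is essential. Every essential set is weakly essential.*

*Proof* The second assertion follows from $\rho(q_f,q_g)=\|f-g\|$.

For the first, let $A$ be a piece of nonzero index. Let $U\supset A$ be open in $X$ with $\overline U\cap\operatorname{Sol}(f)=A$, and let $\partial U$ be its boundary in $X$. It suffices to show that every $q'=(S',P',R')$ close to $q_f$ has a solution in $\overline U$.

There is $c>0$ such that, on $\partial U$,
$$|u_f(x)-x|\ge c,\qquad \langle f(x),u_f(x)-x\rangle\le-|u_f(x)-x|^2\le -c^2. \tag{2.1}$$
Put $N(x)=\{u\in X:(u,z)\notin R'\text{ for all }z\in P'(x)\}$. By (ii) and (iii), $N$ has open graph and $x\notin\operatorname{co}N(x)$. Let $s_0(x)$ be the point of $S'(x)$ nearest to $u_f(x)$. This is a continuous selection of $S'$. If $\rho(q',q_f)$ is small, then $\|s_0-u_f\|<c$, and (2.1) gives $s_0(x)\in N(x)$ on $\partial U$.

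Suppose that $q'$ has no solution in $\overline U$. For $x\in\overline U$, define
$$D(x)=\begin{cases}S'(x)\cap\operatorname{co}N(x)&\text{if }x\in S'(x),\\ S'(x)&\text{otherwise.}\end{cases}$$
Then $D(x)$ is convex and $x\notin D(x)$. The map $s_0$ is a selection of $D$ near $\partial U$ and near every $x\notin S'(x)$. If $x\in S'(x)$, choose $v\in S'(x)\cap N(x)$. The projection of $v$ onto $S'(x')$ is then a continuous selection of $D$ for $x'$ near $x$.

A partition of unity gives a continuous selection $s$ of $D$ with $s=s_0$ on $\partial U$. It has no fixed point, and the linear homotopy from $u_f$ to $s$ has none on $\partial U$. Hence $A$ has index zero, a contradiction. □

Denote by $\mathcal A$ the set of operators all of whose solutions are essential, and by $\mathcal B$ the set of operators with at least one essential solution. Define $\mathcal A_0\subset\mathcal A$ and $\mathcal B_0\subset\mathcal B$ in the same way, with index-stable solutions.

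For $\delta>0$, let $\mathcal A(\delta)$ consist of the operators for which the open $\delta$-ball about each solution contains a piece of nonzero index. Let $\mathcal B(\delta)$ consist of those having a piece of nonzero index and of diameter less than $\delta$.

**Lemma 2.3** *The sets $\mathcal A(\delta)$ and $\mathcal B(\delta)$ are open. Moreover, $\mathcal A_0=\bigcap_m\mathcal A(1/m)$ and $\mathcal B_0=\bigcap_m\mathcal B(1/m)$.*

*Proof* The index on an isolating neighborhood is locally constant in $f$, so $\mathcal B(\delta)$ is open. If $f\in\mathcal A(\delta)$, compactness gives finitely many isolating neighborhoods of nonzero index such that the $\delta$-ball about each point near $\operatorname{Sol}(f)$ contains one of them. By upper semicontinuity, $\mathcal A(\delta)$ is open.

The first equality is the definition. For the second, note that pieces of nonzero index whose diameters tend to zero have a subsequence converging to an index-stable solution. □

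## 3 Almost sure stability analysis

**Theorem 3.1** *Let $n=1$ and $f\in\mathcal C$. Then $f+b\in\mathcal A_0$ for all but countably many constants $b$.*

*Proof* We have $G_{f+b}=G_f+b$. Each local extreme value of $G_f$ is its maximum or minimum on a rational interval, so there are only countably many such values. If $-b$ is not one of them, then $G_f+b$ takes both signs in every neighborhood of each zero. Every such neighborhood therefore contains an interval of degree $\pm1$, and Lemma 2.1 applies. □

In what follows, a *continuum* is a nonempty compact connected set. It is *nondegenerate* if it has more than one point.

**Theorem 3.2** *Let $n=2$ and $f\in\mathcal C$. For $t,b\in\mathbb R$ and $a\in\mathbb R^2$, put $k(x)=(t,\langle a,x\rangle+b)$. For every $t$ outside a countable set, the following hold for Lebesgue almost every $(a,b)$:*

(i) *every point of a nondegenerate component of $\operatorname{Sol}(f+k)$ is index-stable;*

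(ii) *$f+k\in\mathcal B_0$.*

*In particular, every essential component then consists of essential solutions.*

*Proof* Write $G_f=(h,g)$. Then
$$G_{f+k}=(h+t,\ g_{a,b}),\qquad g_{a,b}(w)=g(w)+\langle a,\Pi w\rangle+b .$$
Put $L_t=\{w:h(w)+t=0\}$. A *rational disc* is an open disc with rational center and radius.

(1) For rational discs $B,B_1,B_2$, let $T(B,B_1,B_2)$ be the set of $t$ such that $L_t\cap B$ contains a continuum meeting both $B_1$ and $B_2$. Call $t$ exceptional if it is the largest or the smallest element of one of these sets. There are only countably many exceptional values. Fix a value $t$ which is not exceptional.

(2) Let $B$ be a rational disc, and suppose that $g_{a,b}$ takes both signs on a continuum $C\subset L_t\cap B$. We claim that $\deg(G_{f+k},W)\ne0$ for some open $W\subset B$ with no zero on its boundary.

Choose rational discs $B_1,B_2\subset B$ meeting $C$, with $g_{a,b}>0$ on $B_1$ and $g_{a,b}<0$ on $B_2$. Then $T(B,B_1,B_2)$ contains $t$, and hence it contains values on both sides of $t$. Thus each of the open sets $B\cap\{h+t>0\}$ and $B\cap\{h+t<0\}$ contains a continuum, and so a path, joining $B_1$ to $B_2$.

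Join the ends of these two paths by a segment in $B_2$ and a segment in $B_1$. We obtain a loop $\ell$ in $B$. Its four parts are mapped by $G_{f+k}$ into the right, lower, left and upper open half-planes, in this order. So the image of $\ell$ has winding number $\pm1$ about $0$.

By the product formula for the degree [18, Theorem 5.1], this number equals $\sum_W m_W\deg(G_{f+k},W)$. Here $W$ runs over the bounded components of the complement of $\ell$, and $m_W$ is the winding number of $\ell$ about $W$. All these components lie in $B$, which proves the claim.

(3) For a rational disc $B$, let $N_B\subset\mathbb R^3$ be the set of $(a,b)$ for which there is no continuum in $L_t\cap B$ on which $g_{a,b}$ takes both signs. This set is closed. By Lebesgue's density theorem, almost every $(a,b)$ is a point of density one of each $N_B$ to which it belongs. Fix such a pair.

Let $p$ belong to a nondegenerate component of $G_{f+k}^{-1}(0)$, and let $B$ be a rational disc containing $p$. Every point of a nondegenerate continuum lies in arbitrarily small nondegenerate subcontinua. So there is a continuum $C\subset B\cap G_{f+k}^{-1}(0)$ containing $p$ and another point $p'$. Since $\Pi$ is injective on the zero set, $\Pi p\ne\Pi p'$.

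The two affine functions
$$(a',b')\mapsto g_{a',b'}(p),\qquad (a',b')\mapsto g_{a',b'}(p')$$
vanish at $(a,b)$. Their gradients $(\Pi p,1)$ and $(\Pi p',1)$ are linearly independent. Hence they have opposite signs on a nonempty open cone with vertex $(a,b)$. As $C\subset L_t\cap B$, this cone is disjoint from $N_B$. Thus $(a,b)$ is not a density point of $N_B$, and therefore $(a,b)\notin N_B$.

By (2), every rational disc containing $p$ contains an open set of nonzero degree. Lemma 2.1 shows that $\Pi p$ is index-stable. This proves (i).

(4) If $\operatorname{Sol}(f+k)$ has a nondegenerate component, then (ii) follows from (i). Otherwise it is compact and totally disconnected. For each $\delta>0$ it then splits into finitely many pieces of diameter less than $\delta$. Their indices add up to $1$, so $f+k\in\mathcal B(\delta)$. Lemma 2.3 gives (ii). □

Next, we show that stability can be obtained in every dimension if the operator is known to lie in a given $\sigma$-compact set, such as the set of Hölder continuous operators. We use a rapidly converging random series, a common device in the theory of prevalence.

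**Lemma 3.1** *Let $H\subset\mathcal C$ be nonempty and compact, and let $a,\delta>0$. There are $\Theta\in\mathcal C$ with $\|\Theta\|\le1$ and $\eta>0$ with the following property. For each $h\in H$ and all $\theta\in[0,a]$ outside a set of measure at most $\delta a$, the closed $\eta$-ball about $h+\theta\Theta$ lies in $\mathcal A(\delta)$.*

*Proof* Cover $X$ by nonempty compact sets $D_1,\dots,D_L\subset X$ of diameter less than $\delta/2$. Choose $0<\eta<1$ with $6L\eta\le\delta a$. Put $\beta=\max_{h\in H}\|h\|+a+1$ and
$$\Lambda_l=\{(y,v):y\in D_l,\ |v|\le\beta,\ \langle v,u-y\rangle\le0\ \ \forall u\in X\},\qquad m_l(h)=\min_{(y,v)\in\Lambda_l}|h(y)+v|.$$
The set $\Lambda_l$ is compact and $H$ is equicontinuous. So there is a finite subset of $\Lambda_l$ on which the minimum is less than $m_l(h)+\eta$ for every $h\in H$. Let $y_1,\dots,y_N$ be the distinct first coordinates occurring in these finite subsets.

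Choose $0<r<\delta/2$ such that the closed $r$-balls about the $y_i$ are disjoint, and $|h(y)-h(y_i)|<\eta$ whenever $h\in H$ and $|y-y_i|\le r$. Define $\Theta(y)=(y-y_i)/r$ on the intersections of these balls with $X$. Extend it continuously to $X$ with $\|\Theta\|\le1$.

Let $h\in H$, and suppose that $|\theta-m_l(h)|>3\eta$ for all $l$. This excludes a set of measure at most $6L\eta$. Let $\|f-h-\theta\Theta\|\le\eta$ and $x\in\operatorname{Sol}(f)\cap D_l$. Then $(x,-f(x))\in\Lambda_l$, so $m_l(h)\le\theta+\eta$. By the choice of $\theta$, it follows that $m_l(h)<\theta-3\eta$. Hence some $(y_i,v)\in\Lambda_l$ satisfies $|h(y_i)+v|<\theta-2\eta$.

For $y\in X$ with $|y-y_i|=r$, we have $\langle v,y-y_i\rangle\le 0$, and therefore
$$\langle f(y),y-y_i\rangle\ge(\theta-2\eta)r+\langle h(y_i)+v,y-y_i\rangle>0 .$$
So the linear homotopy from $f$ to the operator $y\mapsto y-y_i$ has no solution on this sphere. The fixed point map of the latter operator is the constant $y_i$. Thus the solutions of $f$ in the $r$-ball about $y_i$ form a piece of index $1$. This piece lies in the open $\delta$-ball about $x$. □

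**Theorem 3.3** *Let $n\ge1$, let $H\subset\mathcal C$ be $\sigma$-compact, and let $\varepsilon>0$. There is a Borel probability measure $\mu$ on $\{k:\|k\|\le\varepsilon\}$ such that $\mu\{k:h+k\in\mathcal A_0\}=1$ for every $h\in H$. Consequently, $\mathcal A_0$ is a dense $G_\delta$ set and is not shy.*

*Proof* Write $H$ as an increasing union of compact sets $H_1,H_2,\dots$, which we may assume nonempty. Recursively, put $a_j=2^{-j}\min\{\varepsilon,\eta_1,\dots,\eta_{j-1}\}$. Obtain $\Theta_j$ and $\eta_j$ from Lemma 3.1 with $a=a_j$, $\delta=2^{-j}$ and the compact set
$$H_j+\sum_{i<j}[0,a_i]\Theta_i .$$
Let $\mu$ be the law of $k=\sum_j\theta_j\Theta_j$, where the $\theta_j$ are independent and uniform on $[0,a_j]$.

The terms with index greater than $j$ have total norm at most $\eta_j$. For $h\in H_j$, conditioning on $\theta_1,\dots,\theta_{j-1}$ therefore gives
$$\mu\{k:h+k\notin\mathcal A(2^{-j})\}\le2^{-j}.$$
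The Borel–Cantelli lemma proves the first assertion.

Taking $H$ to be a point shows that $\mathcal A_0$ is dense, and it is a $G_\delta$ set by Lemma 2.3. Suppose that a probability measure $\nu$ vanishes on all translates of $\mathcal A_0$. Choose a $\sigma$-compact $H$ with $\nu(H)=1$, and take the corresponding $\mu$. By Fubini's theorem, $\{(h,k):h+k\in\mathcal A_0\}$ has $\nu\times\mu$-measure both $0$ and $1$, a contradiction. □

The order of the quantifiers in Theorem 3.3 cannot be reversed when $n\ge2$.

**Theorem 3.4** *Let $n\ge2$, let $\mu$ be a Borel probability measure on $\mathcal C$, and let $0<\varepsilon<1$. There is $f\in\mathcal C$ such that, for all $k$ in a Borel set of measure greater than $1-\varepsilon$, some solution of $f+k$ is not weakly essential.*

*Proof* Choose a compact set $K$ with $\mu(K)>1-\varepsilon/2$. Choose open balls $B',B$ with $\overline{B'}\subset B$ and $\overline B\subset\operatorname{int}X$. For $g\in\mathcal C$, let $J(g)$ be the compact set of $k\in K$ for which $g+k$ has a zero in $\overline B$.

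Take a constant $f_0$ with $|f_0|>\max_K\|k\|$, and put $\varepsilon_j=2^{1-j}|f_0|$. We construct $f_j$ with $\|f_{j+1}-f_j\|\le\varepsilon_j$ and
$$\mu(J(f_j))<\varepsilon/2,\qquad \inf_{x\in B'}|f_j(x)+k(x)|<\varepsilon_j\quad\forall k\in K. \tag{3.1}$$
These conditions hold for $j=0$.

Given $f_j$, choose an $\varepsilon_{j+1}/2$-net $k_1,\dots,k_N$ in $K$. Choose distinct points $x_i\in B'$ with $|f_j(x_i)+k_i(x_i)|<\varepsilon_j$. The law of $f_j(x_i)+k(x_i)$ under $\mu$ gives positive mass to at most countably many open rays from $0$. Since $n\ge2$, the other directions are dense. So there is $v_i\ne0$ with
$$|v_i|<\varepsilon_j,\qquad |f_j(x_i)+k_i(x_i)+v_i|<\varepsilon_{j+1}/2,$$
$$\mu\{k:f_j(x_i)+k(x_i)+sv_i=0\text{ for some }s>0\}=0 .$$
Put
$$f_{j+1}(x)=f_j(x)+\sum_i\max\{0,1-|x-x_i|/r\}\,v_i,$$
where $r$ is so small that the $r$-balls about the $x_i$ are disjoint. Then the norm bound holds, and so does the second condition of (3.1) for $j+1$.

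We have $J(f_{j+1})\subset J(f_j)\cup J_r$, where $J_r$ is the compact set of $k\in K$ such that $f_j(x)+k(x)+sv_i=0$ for some $i$, some $s\in[0,1]$ and some $x\in X$ with $|x-x_i|\le r$. As $r\downarrow0$, the sets $J_r$ decrease to a set contained in $J(f_j)$ up to a null set. So the first condition also holds if $r$ is small.

Let $f=\lim f_j$. By (3.1), for each $k\in K$ the map $f+k$ has a zero $x_k\in\overline{B'}$. By Fatou's lemma, the set of $k$ which belong to $J(f_j)$ for all large $j$ has measure at most $\varepsilon/2$. For every other $k\in K$, infinitely many of the operators $f_j+k$ have no solution in $B$. They converge to $f+k$, so $x_k$ is not weakly essential. □

## 4 Existence of problems without essential solutions

In this section we assume $n\ge3$, except in Theorem 4.2. The first lemma is a form of the theorems of Hopf and O'Neill [19]; see [20] for a version for finite games.

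**Lemma 4.1** *Let $V\subset\mathbb R^n$ be bounded, open and connected, and let $p\in V$ and $\varepsilon>0$. Let $g:\overline V\to\mathbb R^n$ be continuous, with $|g|\le\varepsilon$ on $\overline V$ and $|g|=\varepsilon$ on $\partial V$. There is a continuous $g'$ with $|g'|\le\varepsilon$ which equals $g$ on $\partial V$ and has no zero other than $p$. If $\deg(g,V)=0$, it can be chosen with no zero.*

*Proof* By smoothing and Sard's theorem, change $g$ on a compact subset of $V$ so that it has finitely many zeros. Compose with a compactly supported homeomorphism of $V$ so that all zeros lie in the interior of a closed ball $B\subset V$ centered at $p$. The degree on $B$ is then $\deg(g,V)$. Replace the map on $B$ by the radial extension of its boundary values. If the degree is zero, Hopf's theorem gives instead an extension without zeros. Finally, compose with the radial retraction onto the closed $\varepsilon$-ball. □

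Let $\mathcal V$ be a family of finite subsets of $\operatorname{int}X$. Call it *open* if every sufficiently small displacement of the points of a member gives a member. We shall use the open families
$$\mathcal D_\delta=\{A:\max_{x\in X}d(x,A)<\delta\},\qquad \mathcal P_\delta=\{\{x,y\}:|x-y|>\delta\}.$$

**Definition 4.1** An operator $g\in\mathcal C$ is *$(\varepsilon,\mathcal V)$-spread* if $|g|>\varepsilon$ on $\partial X$ and every component $V$ of $\{|g|<\varepsilon\}$ with $\deg(g,V)\ne0$ contains a member of $\mathcal V$.

**Lemma 4.2** *If $g$ is $(\varepsilon,\mathcal V)$-spread, $\|g'-g\|\le\eta$ and $|g'|>\varepsilon+\eta$ on $\partial X$, then $g'$ is $(\varepsilon+\eta,\mathcal V)$-spread.*

*Proof* Let $V'$ be a component of $\{|g'|<\varepsilon+\eta\}$ with nonzero degree. On $\partial V'$ we have $|g'|=\varepsilon+\eta$. Hence $|g|\ge\varepsilon$ there, and $\deg(g,V')=\deg(g',V')\ne0$. The zeros of $g$ in $V'$ are covered by finitely many components of $\{|g|<\varepsilon\}$, all contained in $V'$. By additivity one of them has nonzero degree, and it contains a member of $\mathcal V$. □

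The next lemma is the main step. A single correction improves any finite number of operators at once, and its size does not depend on their number.

**Lemma 4.3** *Let $\mathcal V_1,\dots,\mathcal V_N$ be open families, let $g_i$ be $(\varepsilon,\mathcal V_i)$-spread for each $i$, and let $0<\eta\le\varepsilon$. There is $E\in\mathcal C$, with $\|E\|\le2\varepsilon$ and $E=0$ on $\partial X$, such that every $g_i+E$ is $(\eta,\mathcal V_i)$-spread.*

*Proof* Choose $0<\tau\le\eta/2$ such that $|g_i|>\varepsilon+2\tau$ on $\partial X$ for all $i$.

(1) Choose polynomial maps $h_i$ with $\|h_i-g_i\|\le\tau$ whose zero sets $A_i\subset\operatorname{int}X$ are finite and pairwise disjoint. To do so, approximate the $g_i$ successively, and subtract from each approximation a small regular value which it does not take on the earlier zero sets. By Lemma 4.2, $h_i$ is $(\varepsilon+\tau,\mathcal V_i)$-spread.

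(2) Let $\mathcal U_i$ be the finite set of components of $\{|h_i|<\varepsilon+\tau\}$ which meet $A_i$. For each $V\in\mathcal U_i$, choose a finite set $A_{i,V}\subset V$ containing $A_i\cap V$. If $\deg(h_i,V)\neq0$, let it also contain a member of $\mathcal V_i$. Since the families are open, we can make the sets with different indices $i$ disjoint.

As $n\ge3$, a connected open set stays connected when finitely many points and closed segments are removed. We can therefore successively choose connected finite unions of segments $\Gamma_{i,V}$ with
$$A_{i,V}\subset\Gamma_{i,V}\subset V,$$
avoiding at each step the segments already chosen and the finite sets that belong to other indices. The compact sets $\Gamma_i=\bigcup_V\Gamma_{i,V}$ are pairwise disjoint.

(3) For fixed $i$ and $l$, consider the set
$$\{h_l(x)/s-h_i(x):x\in\Gamma_i,\ 0<s\le1\}.$$
It is a finite union of locally Lipschitz images of two-dimensional sets, so it has measure zero in $\mathbb R^n$. Choose $c_i$ with $|c_i|<\tau$ outside these sets for all $l$, including $l=i$. Then
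$$h_l(x)-s\,(h_i(x)+c_i)\ne0\qquad\text{for }x\in\Gamma_i\setminus A_l,\ s\in[0,1]. \tag{4.1}$$

(4) Let $D_l$ be a union of small open balls centered at the points of $A_l$. Take them so small that their closures are disjoint, $|h_l|<\tau$ on $D_l$, and $\overline{D_l}\cap\Gamma_i=\emptyset$ for $i\ne l$.

By (4.1) and compactness, the $\Gamma_i$ have pairwise disjoint open neighborhoods $W_i\subset\{|h_i|<\varepsilon+\tau\}$ such that $W_i\cap D_l=\emptyset$ for $i\ne l$ and, for all $i$ and $l$,
$$h_l(x)-s\,(h_i(x)+c_i)\ne0\qquad\text{for }x\in W_i\setminus D_l,\ s\in[0,1]. \tag{4.2}$$
Choose continuous $\varphi_i:X\to[0,1]$ supported in $W_i$ and equal to $1$ on $\Gamma_i$. Define
$$E=-\sum_i\varphi_i\,(h_i+c_i).$$
The supports are disjoint and miss $\partial X$. So $\|E\|\le\varepsilon+2\tau\le2\varepsilon$, and $E=0$ on $\partial X$.

(5) Fix $l$. By (4.2), all zeros of $h_l+sE$, $0\le s\le1$, lie in $D_l$. Consequently,
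$$\deg(h_l+E,D_l\cap V)=\deg(h_l,D_l\cap V)=\deg(h_l,V),\qquad V\in\mathcal U_l. \tag{4.3}$$
On $D_l\cup\Gamma_l$ we have $h_l+E=(1-\varphi_l)h_l-\varphi_lc_l$, which has norm less than $\tau$. Hence each of the connected sets $T_V=\Gamma_{l,V}\cup(D_l\cap V)$ lies in one component of $\{|h_l+E|<\tau\}$.

Let $V'$ be a component of the latter set with nonzero degree. By (4.3), its degree is the sum of $\deg(h_l,V)$ over those $V$ with $T_V\subset V'$. One of these terms is nonzero, and the corresponding $T_V$ contains a member of $\mathcal V_l$. Thus $h_l+E$ is $(\tau,\mathcal V_l)$-spread. Since $\|g_l-h_l\|\le\eta-\tau$, Lemma 4.2 shows that $g_l+E$ is $(\eta,\mathcal V_l)$-spread. □

**Theorem 4.1** *Let $n\ge3$, let $K\subset\mathcal C$ be bounded and $\sigma$-compact, let $K_0\subset K$ be compact, and let $\delta>0$. There is $f\in\mathcal C$ such that*

(i) *for every $k\in K$, the operator $f+k$ has no weakly essential solution;*

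(ii) *for every $k\in K_0$ and every $y\in X$, there are operators arbitrarily close to $f+k$ all of whose solutions lie within distance $\delta$ of $y$.*

*In particular, for $k\in K_0$, every weakly essential set of $f+k$ comes within distance $\delta$ of every point of $X$.*

*Proof* After translating $X$ and multiplying all operators by a positive constant, we may assume that $0\in\operatorname{int}X$ and $\|k\|\le1$ on $K$. Write $K=\bigcup_{m\ge1}K_m$ with $K_m$ compact. Put $\varepsilon_j=2^{1-j}$ and $\mathcal V_0=\mathcal D_\delta$.

Choose $0<\lambda<1$ such that $\lambda X$ contains a member of $\mathcal V_0$. Define
$$f_0(x)=M\,d(x,\lambda X)\,x,$$
with $M$ so large that $|f_0|>11$ on $\partial X$. The set $\{|f_0|<1\}$ is star-shaped about $0$ and contains $\lambda X$. Thus $f_0$ is $(1,\mathcal V_0)$-spread. By Lemma 4.2, $f_0+k$ is $(\varepsilon_0,\mathcal V_0)$-spread for $k\in K_0$.

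We construct operators $f_j$ equal to $f_0$ on $\partial X$, and families $\mathcal V_j=\mathcal P_{\delta_j}$ with $\delta_j>0$ for $j\ge1$, such that $\|f_{j+1}-f_j\|\le2\varepsilon_j$ and
$$f_j+k\text{ is }(\varepsilon_j,\mathcal V_m)\text{-spread whenever }0\le m\le j\text{ and }k\in K_m. \tag{4.4}$$
Suppose that (4.4) holds for $j$. Choose a finite $\varepsilon_{j+1}/2$-net in each of $K_0,\dots,K_j$. Apply Lemma 4.3 to the operators $f_j+k$, with $k$ in these nets and with their respective families, taking $\varepsilon=\varepsilon_j$ and $\eta=\varepsilon_{j+1}/2$. Put $f_{j+1}=f_j+E$. By Lemma 4.2, condition (4.4) holds for $j+1$ and all $m\le j$.

The family $f_{j+1}+K_{j+1}$ is equicontinuous. So there is $\delta_{j+1}>0$ such that each member has norm less than $\varepsilon_{j+1}$ within distance $\delta_{j+1}$ of any of its zeros. Such a ball cannot meet $\partial X$, so it lies in $X$ and contains a member of $\mathcal P_{\delta_{j+1}}$. A component of nonzero degree contains a zero, and hence such a ball. This gives the case $m=j+1$ and completes the construction.

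Let $f=\lim f_j$, so that $\|f-f_j\|\le4\varepsilon_j$. Fix $m\ge0$ and $k\in K_m$, and put $g=f+k$. Since $|g|>10$ on $\partial X$, Lemma 4.2 shows that $g$ is $(5\varepsilon_j,\mathcal V_m)$-spread for every $j\ge m$.

Let $U\subset X$ be any set containing no member of $\mathcal V_m$, and let $j\ge m$. Only finitely many components $V$ of $\{|g|<5\varepsilon_j\}$ contain zeros. Each one of nonzero degree contains a point outside $U$. Apply Lemma 4.1 to each $V$, using such a point when the degree is nonzero. We obtain $g_j\in\mathcal C$ with
$$\|g_j-g\|\le10\varepsilon_j,\qquad g_j=g\text{ on }\partial X,\qquad g_j^{-1}(0)\cap U=\emptyset .$$
For $x\in\partial X$ we have $\langle g_j(x),0-x\rangle<0$, so $x$ is not a solution. Hence $\operatorname{Sol}(g_j)\cap U=\emptyset$, while $g_j\to g$.

For $m\ge1$, take for $U$ a neighborhood of any given solution with diameter less than $\delta_m$. This proves (i). For $m=0$, take $U=\{x\in X:|x-y|>\delta\}$. This proves (ii), and shows that no weakly essential set is contained in this open set. □

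**Corollary 4.1** *Let $n\ge3$.*

(i) *There is $f\in\mathcal C$ such that $f+k$ has no weakly essential solution for any Hölder continuous $k$ with $\|k\|\le1$.*

(ii) *For every Borel probability measure $\mu$ with bounded support in $\mathcal C$, there is $f\in\mathcal C$ such that, for $\mu$-almost every $k$, $f+k$ has no weakly essential solution.*

(iii) *For every Borel probability measure $\mu$ on $\mathcal C$ and every $\delta>0$, there are $f\in\mathcal C$ and a compact set $K$ with $\mu(K)>1-\delta$ such that, for $k\in K$, $f+k$ has no weakly essential solution and each of its weakly essential sets comes within $\delta$ of every point of $X$.*

*Proof* The maps $k$ in (i) form the union of the compact sets
$$\{k:\|k\|\le1,\ |k(x)-k(y)|\le m|x-y|^{1/m}\ \ \forall x,y\in X\},\qquad m\ge1.$$
In (ii), $\mu$ is concentrated on a bounded $\sigma$-compact set. In (iii), take $K=K_0$ compact with $\mu(K)>1-\delta$. Theorem 4.1 applies in each case. □

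**Remark 4.1** Kinoshita's theorem [2], applied to $u_{f+k}$, gives a weakly essential connected component for each of these problems. By Theorem 4.1, such a component is never a point, and for $k\in K_0$ it extends over all of $X$ up to the error $\delta$. Since $\|u_g-u_{g'}\|\le\|g-g'\|$, the self-maps $u_{f+k}$, $k\in K$, also have no essential fixed point in the sense of Fort [1].

**Theorem 4.2** *Let $X\subset\mathbb R^n$, $n\ge1$, be compact and convex with nonempty interior. The sets $\mathcal A$ and $\mathcal B$ are residual in $\mathcal C$ and are not shy. Moreover,*

(i) *$\mathcal A$ is prevalent if and only if $n=1$;*

(ii) *$\mathcal B$ is prevalent if and only if $n\le2$.*

*The same assertions hold if $\mathcal A$ and $\mathcal B$ are defined with weakly essential solutions.*

*Proof* For either definition, Lemma 2.2 gives $\mathcal A_0\subset\mathcal A\subset\mathcal B$ and $\mathcal B_0\subset\mathcal B$. The sets $\mathcal A_0$ and $\mathcal B_0$ are Borel by Lemma 2.3. The first assertion follows from Theorem 3.3.

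If $n=1$, Theorem 3.1 shows that $\mathcal A_0$ is prevalent, with $\mu$ a Gaussian measure on the constants. If $n=2$, Theorem 3.2 and Fubini's theorem show that $\mathcal B_0$ is prevalent, with $\mu$ the law of $k$ for standard Gaussian $(t,a,b)$.

If $n\ge2$, Theorem 3.4 shows that no probability measure satisfies Definition 2.2 for $\mathcal A$. If $n\ge3$, Corollary 4.1(iii) shows the same for $\mathcal B$. □
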